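# Approachability and the Growth Rate of Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the memory of a probabilistic automaton, which does not know the stage number, must grow in order to approach a closed set in a finite game with vector payoffs. Suppose that the set is approachable but contains no convex approachable set. We show that $f(n)$ states in the first $n$ stages suffice for convergence in the mean if and only if $f(n)/\log n\to\infty$. For Blackwell's almost sure convergence, order $\log n\,\log\log n$ states are necessary. In that sense, $f(n)$ states suffice for all closed approachable sets in all games with $L\ge2$ opponent actions if and only if $f(n)/(\log n\,(\log\log n)^L)\to\infty$. We also identify the exponent of $\log\log n$ for every such set that determines the payoff as a function of the opponent's empirical frequencies.

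## 1 Introduction

Blackwell (1956) asked to which sets a player can drive the average payoff in a repeated game with vector payoffs, whatever the opponent does. These sets are called approachable. He characterized the closed convex ones and gave a sufficient condition for general sets. Spinat (2002) proved that every closed approachable set has a subset that satisfies this condition.

Blackwell's strategy keeps track of the average payoff, so it uses polynomially many memory states in the first $n$ stages. Lehrer and Solan (2006, 2009) asked what survives when memory is bounded. They proved that all neighborhoods of a closed set can be approached by finite automata exactly when the set contains a convex approachable set. Every other closed set is excludable against bounded-recall strategies, and in some cases they showed it to be excludable against finite automata. Non-convexity therefore has a price in memory. These results show that the price is unbounded, but they do not measure it.

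We measure it here. We keep the automata of Lehrer and Solan, which randomize and have no clock. We allow them countably many states, and we count the states used in the first $n$ stages. Let $F$ be a closed approachable set with no convex approachable subset.

- If the expected distance to $F$ is to vanish, then $f(n)$ states suffice if and only if $f(n)/\log n\to\infty$.
- In Blackwell's sense, order $\log n\,\log\log n$ states are necessary, even for a small neighborhood of $F$.
- If player 2 has $L\ge2$ actions, any $f$ with $f(n)/(\log n\,(\log\log n)^L)\to\infty$ suffices in Blackwell's sense. For some $F$ this condition is also necessary.
- Call $F$ *rigid* if exactly one of its points is compatible with each empirical frequency of player 2. Small neighborhoods of a rigid set need exactly order $\log n\,(\log\log n)^r$ states. Here $r$ is the number of linear statistics of player 2's actions on which the target depends non-linearly.

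The two factors have different sources. The factor $\log n$ appears because a Markov chain with $s$ states can be sensitive to only $O(s)$ time scales. Almost sure convergence forces the failure probability at the $k$-th scale to be polynomially small in $k$. This calls for counters of length $\log k\approx\log\log n$, and the exponent is the number of counters. The lower bounds are enforced by strategies of player 2 that ignore the play and do not depend on the automaton.

Growing automata were used by Hansen, Ibsen-Jensen and Koucký (2016) for absorbing games, and we borrow their device of sampling within epochs. Hansen, Ibsen-Jensen and Neyman (2025) showed that $O(\log n)$ states suffice for near-optimal play in stochastic games. Randomized counters go back to Morris (1978); see D. Wang (2024) for a vector version. Nelson and Yu (2022) found the number of bits needed for approximate counting up to a constant factor, which fixes the number of states up to a power. Y. Wang (2024) proved tight width bounds for *deterministic* counting of several symbols. His labeling of a state by the extreme counts compatible with it, which comes from Ajtai et al. (2022), is the starting point of Section 4.3. We need a version for random transitions, and a way to add up the states of different time scales.

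For sets that are not rigid, our results place the exponent of $\log\log n$ between $1$ and $\min\{d+1,L\}$, where $d$ is the dimension of the payoffs. Whether it is always an integer remains open.

## 2 The Model and the Main Results

### 2.1 Repeated games with vector payoffs

The players have finite action sets $I$ and $J$. The payoff function $g:I\times J\to[-1,1]^d$ is extended bilinearly to mixed actions. The actions at stage $t$ are $(i_t,j_t)$, and $\bar x_n$ is the average payoff in the first $n$ stages. The vector $c_n=\sum_{t\le n}e_{j_t}\in\mathbb R^J$ counts the actions of player 2. A strategy of player 2 is *oblivious* if it does not depend on the actions of player 1. For $q\in\Delta(J)$ set
$$H(q)=\{g(p,q):p\in\Delta(I)\}.$$

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the $\ell_1$ norm, and $B(F,\delta)$ for the closed $\delta$-neighborhood of $F$. Target sets are non-empty. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the game and on $F$.

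We use the following consequence of Freedman's (1975) inequality. Let $(M_t)_{t\le N}$ be a martingale of fixed dimension with $M_0=0$. If its increments have norm $O(b)$ and conditional variance $O(b)$, then
$$\mathbf P\Big(\max_{t\le N}\|M_t\|\ge\theta N\Big)\le C\exp\Big(-\frac{\theta^2N}{Cb}\Big),\qquad 0<\theta\le1.\tag{1}$$

### 2.2 On automata with growing memory

An *automaton* has the positive integers, or an initial segment of them, as states. It consists of an initial distribution, a mixed action for each state, and a distribution of the next state for each state and pair of actions. None of these depends on the stage. The probabilities may be arbitrary real numbers, and player 2 does not observe the state. Let $S_n$ be the largest state occupied in the first $n$ stages.

**Definition 1.** An automaton *uses at most $f(n)$ states* if for every $\eta>0$ there is $N$ such that, against every strategy of player 2,
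$$\mathbf P\big(S_n\le f(n)\text{ for all }n\ge N\big)\ge1-\eta.$$

### 2.3 Two notions of approachability

**Definition 2.** A strategy of player 1 *approaches* $F$ if for all $\varepsilon,\eta>0$ there is $N$ such that, against every strategy $\tau$ of player 2,
$$\mathbf P\Big(\sup_{n\ge N}\operatorname{dist}(\bar x_n,F)\ge\varepsilon\Big)\le\eta.$$
The set $F$ is then *approachable*. The strategy *approaches $F$ in the mean* if $\sup_\tau\mathbf E\operatorname{dist}(\bar x_n,F)\to0$.

We rely on two classical results.

- A closed convex set is approachable if and only if it meets $H(q)$ for every $q$ (Blackwell, 1956).
- Every closed approachable set contains a *B-set* (Spinat, 2002). This is a closed set $F_0$ such that every $z$ has a nearest point $y\in F_0$ and a mixed action $p(z)$ with $\langle z-y,\,g(p(z),q)-y\rangle\le0$ for all $q$.

### 2.4 Rigid sets and their rank

When the empirical frequency of player 2 is $q$, the average payoff lies in $\widehat H(q)=\sum_jq_jH(e_j)$.

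**Definition 3.** A closed set $F$ is *rigid* if $F\cap\widehat H(q)$ is a single point $y(q)$ for every $q\in\Delta(J)$. In this case put $G(c)=|c|\,y(c/|c|)$ for $c\in\mathbb R_+^J\setminus\{0\}$, and $G(0)=0$. The *rank* of $F$ is the least $r$ such that
$$G(c)=Ac+\Gamma(\pi c)\tag{2}$$
for some linear maps $A:\mathbb R^J\to\mathbb R^d$ and $\pi:\mathbb R^J\to\mathbb R^r$ and some function $\Gamma$.

Each $y(q)$ is a sharp point in the sense of Lehrer and Solan (2006). The rank is $0$ exactly when $y$ is affine.

**Example 1.** Let $I=J=\{1,\dots,L\}$ and $g(i,j)=(e_j,\mathbf 1_{i=j})$, and let $F=\{(q,\max_jq_j):q\in\Delta(J)\}$. Player 1 has to guess the opponent's actions exactly as well as the best constant guess, neither worse nor better.

This set is rigid. Its rank is at most $L-1$, because $\max_jc_j=c_L+\max_j(c_j-c_L)$. It is at least $L-1$, because the gradients $e_1,\dots,e_L$ of the maximum are affinely independent.

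To approach $F$, play the gradient of $\Psi_t(c)=\sqrt t\log\sum_je^{c_j/\sqrt t}$ at $c_{t-1}$. The expected success at stage $t$ is then $\Psi_{t+1}(c_t)-\Psi_t(c_{t-1})+O(t^{-1/2})$, and $\Psi_t(c)=\max_jc_j+O(\sqrt t)$. Now apply (1).

**Example 2.** Let $|J|=L\ge2$, $I=\{0,1\}^J$ and $g(i,j)=(e_j,i_j)$, and let $F=\{(q,\|q\|):q\in\Delta(J)\}$. This set is rigid. Its rank is $L$, because the gradients $c/\|c\|$ lie in no affine hyperplane. It is approached by playing an action with mean $c_{t-1}/\|c_{t-1}\|$, since $\|c+e_j\|-\|c\|=c_j/\|c\|+O(1/\|c\|)$.

Let $\mathcal K$ be the set of linear maps $\Lambda:\mathbb R^J\to\mathbb R^d$ such that $\Lambda q\in H(q)$ for all $q\in\Delta(J)$. It is compact and convex.

**Lemma 1.** *Let $F$ be rigid and approachable, with rank $r\ge1$ and representation (2). Put $\mathcal C=\pi(\mathbb R_+^J)$.*

*(i) For every $\delta>0$ there is $\varepsilon>0$ such that $\operatorname{dist}(\bar x_n,F)<\varepsilon$ implies $\|n\bar x_n-G(c_n)\|<\delta n$.*

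*(ii) $G$ and $\Gamma$ are Lipschitz and positively homogeneous. If $\Gamma$ is differentiable at an interior point $z$ of $\mathcal C$, then $A+D\Gamma(z)\pi\in\mathcal K$.*

*(iii) There is $W$ with the following property. If $c,c'\in\mathbb R_+^J$ satisfy $|c|,|c'|\le1$ and $\pi c\ne\pi c'$, then some $w\in\mathbb R_+^J$ with $|w|\le W$ satisfies*
$$G(c+w)-G(c)\ne G(c'+w)-G(c').$$

**Proof.** The graph of $\widehat H$ is compact and $F$ is closed. This gives (i) and the continuity of $G$.

For (ii), let player 1 approach $F$. Let player 2 play each action $j$ for $\lfloor nc_j\rfloor$ stages, and then the mixed action $q$ for $\lfloor nt\rfloor$ stages. The expected total payoff in the second part lies in $\lfloor nt\rfloor H(q)$. Letting $n\to\infty$ and using (i) gives
$$G(c+tq)-G(c)\in tH(q).$$
So $G$ is Lipschitz, and $DG\in\mathcal K$ wherever the derivative exists in the open orthant.

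By minimality of $r$, the map $\pi$ is onto, so it maps the open orthant onto the interior of $\mathcal C$. Using a linear right inverse of $\pi$, we see that $\Gamma$ is locally Lipschitz there with a uniform constant. By convexity of $\mathcal C$ and continuity of $G$, it is Lipschitz on $\mathcal C$. The remaining claims follow from (2).

Suppose that (iii) fails. For each integer $W$ take a violating pair $c_W,c'_W$, and put $z_W=\pi(c_W-c'_W)/W\ne0$. By homogeneity, $\Gamma(x+z_W)-\Gamma(x)$ equals a constant $a_W$ on the set
$$\pi\big(c'_W/W+\{w\ge0:|w|\le1\}\big).$$
For large $W$ this set contains any given compact subset of the open convex set $\Omega=\pi(\{w>0:|w|<1\})$.

Along a subsequence, $z_W/\|z_W\|\to z$ and $a_W/\|z_W\|\to a$. Since $z_W\to0$, adding up increments gives $\Gamma(x+tz)-\Gamma(x)=ta$ whenever $x,x+tz\in\Omega$. By homogeneity and continuity the same holds on $\mathcal C$. Then $\Gamma(x)-\langle x,z\rangle a$ is constant in the direction $z$, so the rank is less than $r$. This is a contradiction. ∎

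### 2.5 The main results

For convergence in the mean, the threshold is the same for all sets that need unbounded memory.

**Theorem 1.** *Let $F$ be closed and approachable, with no convex approachable subset. Some automaton that uses at most $f(n)$ states approaches $F$ in the mean if and only if $f(n)/\log n\to\infty$.*

Blackwell's notion is more expensive.

**Theorem 2.** *Let $F$ be closed, and let $\kappa=\min\{d+1,|J|\}$.*

*(a) If $F$ is approachable and $f(n)/(\log n\,(\log\log n)^\kappa)\to\infty$, then $F$ is approached by an automaton that uses at most $f(n)$ states.*

*(b) If $F$ has no convex approachable subset, there are $\varepsilon,a>0$ and an oblivious strategy of player 2 such that, against every automaton, almost surely*
$$\limsup_n\operatorname{dist}(\bar x_n,F)\ge\varepsilon\qquad\text{or}\qquad\liminf_n\frac{S_n}{\log n\,\log\log n}\ge a.$$

For rigid sets the exponent is the rank.

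**Theorem 3.** *Let $F$ be rigid and approachable, with rank $r\ge1$.*

*(a) For every $\delta>0$ there is $C_\delta$ such that $B(F,\delta)$ is approached by an automaton that uses at most $C_\delta\log n\,(\log\log n)^r$ states.*

*(b) For every $a>0$ there are $\varepsilon>0$ and an oblivious strategy of player 2 such that, against every automaton, almost surely*
$$\limsup_n\operatorname{dist}(\bar x_n,F)\ge\varepsilon\qquad\text{or}\qquad\liminf_n\frac{S_n}{\log n\,(\log\log n)^r}\ge a.$$

By Example 1, every positive integer occurs as an exponent. Its case $L=2$ shows that the order in Theorem 2(b) cannot be raised. The first alternative in the lower bounds is weaker than excludability, since the average payoff is only claimed to be far from $F$ infinitely often.

**Corollary 1.** *Let $L\ge2$. The following are equivalent.*

- *In every game with $|J|=L$, every closed approachable set is approached by an automaton that uses at most $f(n)$ states.*
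- *$f(n)/(\log n\,(\log\log n)^L)\to\infty$.*

**Proof.** One direction is Theorem 2(a). For the other, apply Theorem 3(b) to Example 2 with every $a>0$. ∎

Measured in bits, that is, by $\log_2 f(n)$, the two parts of Theorem 2 agree to first order for every set.

**Corollary 2.** *To approach a closed approachable set with no convex approachable subset, $(1+o(1))\log_2\log n$ bits are necessary and sufficient.*

## 3 Approachability

### 3.1 General sets

This subsection proves Theorem 2(a) and the sufficiency part of Theorem 1. The automaton applies Blackwell's rule to an estimate of the average payoff, which it updates once per epoch.

**Step 1: The automaton.** Let $F_0\subseteq F$ be a B-set. For each $p\in\Delta(I)$ fix $\kappa$ *vertices* whose convex hull contains all the points $g(p,j)$. If $\kappa=|J|$, take these points themselves. Otherwise take the vertices of a fixed simplex that contains $[-1,1]^d$.

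Let $\theta_k\downarrow0$ satisfy $k^{-1/2}/4\le\theta_k\le1/4$; this sequence is chosen in Step 4. Set $\lambda_k=\log(k+1)$ for Theorem 2(a), and $\lambda_k=1/\theta_k$ for Theorem 1. With a large constant $C_1$, define
$$m_k=\lceil C_1\theta_k^{-2}\lambda_k\rceil,\qquad N_k=\frac{N_{k-1}}{1-\theta_k},\qquad \ell_k=\theta_kN_k=N_k-N_{k-1}.$$
We have $N_k\ge N_0e^{k\theta_k}\ge N_0e^{\sqrt k/4}$. So we can take $N_0\ge1$ large enough that $m_k\le\ell_k$ for all $k$.

Let $z_0=0$. Throughout epoch $k$ the automaton plays $p=p(z_{k-1})$ and samples each stage with probability $m_k/\ell_k$. At a sampled stage $t$ it draws a vertex with mean $g(p,j_t)$ and increments a counter for that vertex. The epoch ends with its $m_k$-th sample.

Let $y_k$ be the point of $\operatorname{conv}\{g(p,j):j\in J\}$ nearest to the average of the vertices drawn. Let $z_k$ be the rounding of $(1-\theta_k)z_{k-1}+\theta_ky_k$ to a $\theta_k^2$-net of $[-1,1]^d$ with $O(\theta_k^{-2d})$ points.

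A state consists of $k$, $z_{k-1}$ and the $\kappa$ counters. Epoch $k$ thus has $O(\theta_k^{-2d}m_k^\kappa)$ states. We number the states in the order of their epochs.

The B-set inequality gives, on every play,
$$\operatorname{dist}(z_k,F_0)^2\le(1-\theta_k)^2\operatorname{dist}(z_{k-1},F_0)^2+O(\theta_k^2).$$
Since $\theta_k\to0$ and $\sum_k\theta_k=\infty$, it follows that $\operatorname{dist}(z_k,F)\to0$ uniformly over plays.

**Step 2: Accurate epochs.** Fix an epoch and drop its index. Consider three martingales over its first $\lfloor2\ell\rfloor$ stages, stopped when the epoch ends:

- $\ell/m$ times the number of samples, minus the number of stages;
- $\ell/m$ times the sum of the vertices drawn, minus $\sum g(p,j_t)$;
- $\sum\big(g(i_t,j_t)-g(p,j_t)\big)$.

Call the epoch *accurate* if all three stay below $\theta\ell$ in norm. By (1) with $b=\ell/m$, this fails with probability $O(e^{-2\lambda})$ when $C_1$ is large. An accurate epoch has length within $\theta\ell$ of $\ell$, and its total payoff is $\ell y+O(\theta\ell)$.

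Let $T_k$ be the last stage of epoch $k$, so that $\mathbf ET_k\le N_k$. Suppose that epochs $k_0+1,\dots,k$ are accurate and that stage $n$ lies in epoch $k$. Then $N_k=O(n+N_{k_0})$. Sum the relation $N_kz_k=N_{k-1}z_{k-1}+\ell_ky_k+O(\theta_k\ell_k)$ over these epochs, and compare with their lengths and payoffs. This gives
$$\|\bar x_n-z_k\|=O\Big(\theta_{k_0}+\frac{N_{k_0}+T_{k_0}}n\Big).\tag{3}$$

**Step 3: Convergence.** All estimates in this step are uniform in the strategy of player 2.

If $\lambda_k=\log(k+1)$, all epochs after $k_0$ are accurate with probability $1-O(1/k_0)$. Together with (3) and Markov's inequality for $T_{k_0}$, this shows that the automaton approaches $F$.

If $\lambda_k=1/\theta_k$, fix $\eta\in(0,1/2)$ and a large $n$. Let $k_0$ be the last index with $N_{k_0}\le\eta^2n$, and $k_1$ the first with $N_{k_1}\ge2n$. Then $\sum_{k_0<k\le k_1}\theta_k\le\log(4/\eta^2)$. Since $e^{-2/\theta}\le\theta^2$, all these epochs are accurate with probability $1-o(1)$, and in that case $T_{k_1}\ge n$. Also $T_{k_0}\le\eta n$ with probability at least $1-\eta$. By (3),
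$$\mathbf E\operatorname{dist}(\bar x_n,F)\le O(\eta)+o(1).$$
So the automaton approaches $F$ in the mean.

**Step 4: Counting states.** Epoch $k$ is shorter than $\ell_k/(m_kk^2)$ with probability at most $k^{-2}$. Hence, with probability as close to $1$ as we wish, for all large $k$ every stage $n$ of epoch $k+1$ satisfies
$$n\ge\ell_k/(m_kk^2)\ge e^{k\theta_k/2}.$$
Since $k<n$, this gives $k\le2\theta_n^{-1}\log n$ and $\log k=O(\log\log n)$.

Thus $S_n=O(\theta_n^{-C}\log n\,(\log\log n)^\kappa)$ in the first case, and $S_n=O(\theta_n^{-C}\log n)$ in the second. If $\theta_n$ decreases slowly enough, these bounds are eventually below $f(n)$. ∎

### 3.2 Rigid sets

We now prove Theorem 3(a). The automaton estimates only $\pi c_n$ and keeps no estimate of $n$. Fix a small $\theta>0$, and then a large $B\ge\theta^{-3}$. Implicit constants depend on neither. Extend $\Gamma$ to a Lipschitz function on $\mathbb R^r$.

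**Step 1: A vector counter.** Put
$$h(z)=\max\Big\{1,\ \frac{\|z\|}{B\log\log(\|z\|+16)}\Big\}.$$
This function is $1$-Lipschitz and non-decreasing in $\|z\|$. For $x\in\mathbb R^r$, take the largest power of $2$ not exceeding $h(x)$. Let $[x]$ be obtained by rounding each coordinate of $x$, randomly and without bias, to an adjacent multiple of this power.

The points with $2^k\le\|x\|<2^{k+1}$ have $O((B\log(k+2))^r)$ possible roundings altogether. So the number of possible roundings of norm at most $N$ is
$$O\big(B^r\log N\,(\log\log N)^r\big).\tag{4}$$

Let $a_j=\pi(e_j+\theta\mathbf 1)$. The counter starts at $z_0=0$. When player 2 plays $j$, the counter moves from $z$ to $[z+h(z)a_j]$ with probability $1/h(z)$, and otherwise it stays. Its increment has mean $a_j$, norm $O(h(z))$ and second moment $O(h(z))$.

**Step 2: A smooth potential.** Let $\psi$ be a smooth probability density supported in the unit ball. Put $\rho(z)=\theta^2(\|z\|^2+B^2)^{1/2}$, and define
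$$\widetilde\Gamma(z)=\int\Gamma(z+\rho(z)\xi)\,\psi(\xi)\,d\xi,\qquad\Lambda(z)=\int D\Gamma(z+\rho(z)\xi)\,\psi(\xi)\,d\xi.$$
The usual estimates for mollifiers give
$$\widetilde\Gamma=\Gamma+O(\rho),\qquad D\widetilde\Gamma=\Lambda+O(\theta^2),\qquad D^2\widetilde\Gamma=O(1/\rho).$$
Since $h\le\theta\rho$, Taylor's formula yields
$$\mathbf E\big[\widetilde\Gamma(z_t)-\widetilde\Gamma(z_{t-1})\mid\text{past},\,j_t\big]=\Lambda(z_{t-1})\pi e_{j_t}+O(\theta).\tag{5}$$

Fix a finite $\theta$-net of $\mathcal K$, and let $\Lambda_t^*$ be its element nearest to $A+\Lambda(z_{t-1})\pi$. Suppose that the ball of radius $\rho(z_{t-1})$ around $z_{t-1}$ lies in $\mathcal C$. Then Lemma 1(ii) and the convexity of $\mathcal K$ give
$$\Lambda_t^*=A+\Lambda(z_{t-1})\pi+O(\theta).\tag{6}$$

**Step 3: The actions.** Divide the stages into blocks of length $b=\lceil\theta^{-2}\rceil$. Besides $z$, the automaton stores its position in the block and the sum $E$ of the vectors $g(i_t,j_t)-\Lambda_t^*e_{j_t}$ so far in the block. These two items take finitely many values. We number the states by increasing $\|z\|$.

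Because $\Lambda_t^*\in\mathcal K$, the minimax theorem provides $p$ such that $\langle E,\,g(p,j)-\Lambda_t^*e_j\rangle\le0$ for all $j$. The automaton plays this $p$. Conditionally on the past at the start of a block, the final value of $E$ then satisfies $\mathbf E\|E\|^2=O(b)$, and so $\mathbf E\|E\|=O(\theta b)$.

Apply (1) across blocks. With probability as close to $1$ as we wish, for all large $n$,
$$n\bar x_n=\sum_{t\le n}\Lambda_t^*e_{j_t}+O(\theta n).\tag{7}$$

**Step 4: The average payoff.** Consider the martingale $z_t-\pi(c_t+\theta t\mathbf 1)$, and the martingale obtained from $\widetilde\Gamma(z_t)$ by subtracting the conditional means in (5). Take $N=2^k$, and stop both when $\|z_t\|$ exceeds $C_0N$, where $C_0$ is a large constant.

Their increments and conditional variances are $O(N/(B\log\log N))$ for large $N$. By (1), when $B$ is large, both stay below $\theta^2N$ up to stage $N$ with probability $1-O(k^{-2})$. On that event they are not stopped.

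These failure probabilities are summable. So with probability as close to $1$ as we wish, both martingales are at most $2\theta^2t$ for all large $t$, and $\|z_t\|=O(t)$. With (4), this gives the bound on the number of states.

Since $\pi\mathbf 1$ is interior to $\mathcal C$, the point $\pi(c_t+\theta t\mathbf 1)$ is at distance at least $\theta t/C$ from the complement of $\mathcal C$. On the other hand $\rho(z_t)=O(\theta^2t)$ for large $t$. For small $\theta$, (6) therefore holds at all large $t$. Combining (5)–(7), for large $n$,
$$n\bar x_n=Ac_n+\widetilde\Gamma(z_n)+O(\theta n)=G(c_n)+O(\theta n).$$
All thresholds are uniform in the strategy of player 2, and $G(c_n)/n\in F$. It remains to take $\theta$ small relative to $\delta$. ∎

## 4 Lower Bounds

### 4.1 Time scales of Markov chains

For a stochastic matrix $P$ on $s$ states and $\gamma>0$, let
$$R_\gamma=\sum_{t\ge0}\gamma(1+\gamma)^{-t-1}P^t=\gamma\big((1+\gamma)\mathrm{Id}-P\big)^{-1}.$$
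This is the transition matrix over a geometric time with mean $1/\gamma$. The next lemma limits, in two ways, how much $R_\gamma$ can vary across scales. It does not assume irreducibility or reversibility.

**Lemma 2.** *(i) $R_\gamma(w,w)$ is non-decreasing in $\gamma$. For $\gamma'<\gamma$ and all states $v,w$,*
$$R_\gamma(v,w)-R_{\gamma'}(v,w)\le R_\gamma(w,w)-R_{\gamma'}(w,w).$$

*(ii) Let $\rho>1$ and $\gamma_k=\gamma_0\rho^{-k}$. There are $\Delta_k\ge0$ with $\sum_k\Delta_k\le s\log\rho$ such that, for all $k$ and $v$,*
$$\sum_w\frac{R_{\gamma_k}(v,w)^2}{R_{\rho\gamma_k}(v,w)}\le e^{\Delta_k},$$
*where $0/0=0$.*

**Proof.** (i) Put $x=1/(1+\gamma)$. Let $T_w$ be the hitting time of $w$, and $T_w^+$ the return time to $w$. Then
$$R_\gamma(w,w)^{-1}=\mathbf E_w\sum_{t<T_w^+}x^t,\qquad R_\gamma(v,w)=\mathbf E_v[x^{T_w}]\,R_\gamma(w,w).$$
The first identity gives the monotonicity. In the second, the factor $\mathbf E_v[x^{T_w}]$ is at most $1$ and does not decrease when $\gamma$ is replaced by $\gamma'$. This gives the inequality.

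(ii) We use the matrix-forest theorem (see Chebotarev and Agaev, 2002). It implies that the determinant $Z(\gamma)$ of $(1+\gamma)\mathrm{Id}-P$, and every entry of its adjugate, is a polynomial in $\gamma$ with non-negative coefficients. By the Cauchy–Schwarz inequality, any such polynomial $N$ satisfies $N(\gamma)^2\le N(\rho\gamma)N(\gamma/\rho)$. Hence
$$R_{\gamma_k}(v,w)^2\le e^{\Delta_k}R_{\rho\gamma_k}(v,w)\,R_{\gamma_k/\rho}(v,w),\qquad e^{\Delta_k}:=\frac{Z(\rho\gamma_k)Z(\gamma_k/\rho)}{Z(\gamma_k)^2}\ge1.$$
Divide by $R_{\rho\gamma_k}(v,w)$ and sum over $w$.

The $\Delta_k$ are the successive decrements of the sequence $\log\big(Z(\rho\gamma_k)/Z(\gamma_k)\big)$. This sequence lies in $[0,s\log\rho]$, because $Z$ has degree $s$. ∎

The strategies of player 2 below consist of consecutive non-empty *trials*. Given $\varepsilon$, a trial *succeeds* if $\operatorname{dist}(\bar x_n,F)\ge\varepsilon$ at one of its stages. The *past* of a trial includes the states of the automaton.

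The *$s$-truncation* of an automaton moves to state $1$ whenever the original would enter a state above $s$. The two plays agree through stage $n$ on the event $S_n\le s$.

**Lemma 3.** *Suppose that for all large $K$ the following hold.*

- *Trial $K$ ends by stage $C^K$.*
- *For every automaton with $s(K)$ states there are at least $K/4$ indices $k\in(K/2,K]$ such that trial $k$ succeeds with probability at least $K^{-1/2}$ after every past.*

*Then against every automaton, almost surely, either $\limsup_n\operatorname{dist}(\bar x_n,F)\ge\varepsilon$, or $S_n>s(\lfloor\log_Cn\rfloor)$ for all large $n$.*

**Proof.** Consider the event that $S_{\lfloor C^K\rfloor}\le s(K)$ and no trial in $(K/2,K]$ succeeds. By truncation, its probability is at most
$$(1-K^{-1/2})^{K/4}\le e^{-\sqrt K/4}.$$
The claim follows from the Borel–Cantelli lemma. ∎

### 4.2 Sets with no convex approachable subset

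This subsection proves Theorem 2(b) and the necessity part of Theorem 1. At most scales, a small automaton cannot reliably tell a long block of play from a short one. Player 2 uses this to produce convex combinations of the automaton's responses. Lehrer and Solan (2006) also use blocks of stationary play for this purpose.

**Step 1: Finitely many mixed actions.** We claim that there are $\varepsilon>0$ and $q_1,\dots,q_Q\in\Delta(J)$ such that
$$\operatorname{conv}\{y_1,\dots,y_Q\}\not\subseteq B(F,2\varepsilon)\quad\text{whenever }y_l\in H(q_l)\text{ for all }l.\tag{8}$$

Otherwise, take a dense sequence $(q_l)$ in $\Delta(J)$. For each $Q$ choose points $y_l^Q\in H(q_l)$, $l\le Q$, whose convex hull lies in $B(F,1/Q)$. A diagonal limit gives points $y_l\in H(q_l)$ whose closed convex hull lies in $F$. By continuity this hull meets every $H(q)$. It is therefore approachable, a contradiction.

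**Step 2: The strategy.** Let $\theta>0$ be small; it is fixed in Step 4. The constants in $O(\theta)$ do not depend on $\theta$, while $C$ may. Set
$$T=\lceil Q/\theta\rceil,\qquad M=\lceil\theta^{-2}\rceil,\qquad\rho=4T+12.$$
In trial $k$ let $u=\rho^k$ and $b=Tu$. A *short* block has length uniform on $\{0,\dots,u-1\}$. A *long* block has length uniform on $\{b,\dots,b+u-1\}$.

*Word $l$* plays $q_1,\dots,q_Q$ in turn. It plays $q_l$ for a long block and each of the others for a short block. Its length lies in $[b,(1+\theta)b]$.

The trial consists of $M$ words whose indices $l_1,\dots,l_M$ are independent and uniform. Put $n_k=Mb$. At most $\theta n_k$ stages precede the trial, so stage $n_k$ belongs to it.

**Step 3: Long and short blocks are confused.** Let $K$ be large, and fix an automaton with $s\le K^2$ states. Each $q_l$ induces a Markov chain on the states. Put
$$m=1+\frac{4Qs\log\rho}K,\qquad\gamma_k=m\rho^{-k},$$
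and apply Lemma 2(ii) to the $Q$ chains. For at least $K/4$ indices $k\in(K/2,K]$, we have $\Delta_k\le m$ for all of them. Fix such a $k$, and write $\gamma=\gamma_k=m/u$. For large $K$ we have $\rho\gamma\le1$.

Fix one chain and a state $v$. Let $\nu$ and $\nu'$ be the laws of the state after a long and after a short block, starting from $v$. Comparing the coefficients of $P^t$ gives $\nu\le e^{(T+1)m}R_\gamma(v,\cdot)$. Hence
$$\sum_w\frac{\nu(w)^2}{R_{\rho\gamma}(v,w)}\le X:=e^{(2T+3)m}.$$
So the states $w$ with $\nu(w)\le2XR_{\rho\gamma}(v,w)$ have $\nu$-measure at least $1/2$.

Comparing coefficients again gives $R_{\rho\gamma}(v,\cdot)\le\rho m\,\nu'+\xi$, where the measure $\xi$ has mass
$$(1+\rho\gamma)^{-u}\le e^{-\rho m/2}\le1/(8X).$$
On the states just described, both $\nu$ and $\nu'$ are at least $(\nu/(2X)-\xi)/(\rho m)$. Therefore
$$\sum_w\min\{\nu(w),\nu'(w)\}\ge\frac1{8X\rho m}\ge e^{-Cm}.$$

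Compose these common parts over the $Q$ blocks of a word. It follows that the transition matrices of all $Q$ words dominate one non-negative matrix whose row sums are at least $\beta:=e^{-CQm}$.

**Step 4: Leaving the set.** Call a play of word $l$ *typical* if its total payoff divided by $b$ is within $C_0\theta$ of $H(q_l)$. Here $C_0$ is a large constant that does not depend on $\theta$. By (1), a play is atypical with probability at most $Ce^{-b/C}$. For large $K$ this is below $\beta/(2Q)$.

Let $\mu_l(v,w)$ be the probability that word $l$, started at $v$, is typical and ends at $w$. Then $\mu=\min_l\mu_l$ has row sums at least $\beta/2$.

Let $v_0$ be the state at the start of the trial. Define a finite measure on arrays $(v_i,Y_{i,l})_{i\le M,\,l\le Q}$ as follows.

- The sequence of states has weight $\prod_i\mu(v_{i-1},v_i)$.
- Given the states, the $Y_{i,l}$ are independent. Each $Y_{i,l}$ is distributed as the total payoff of word $l$ divided by $b$, conditioned on the word being typical and leading from $v_{i-1}$ to $v_i$.

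The total mass is at least $(\beta/2)^M$. For fixed $(l_i)$, the marginal of $(v_i,Y_{i,l_i})_i$ is dominated by the true law of the trial given $(l_i)$.

Fix an array. The average $\bar Y_l=\frac1M\sum_iY_{i,l}$ is within $O(\theta)$ of the convex set $H(q_l)$. By (8), some convex combination $\sum_l\lambda_l\bar Y_l$ is at distance at least $2\varepsilon-O(\theta)$ from $F$.

If the $l_i$ were drawn independently from $\lambda$, then $\frac1M\sum_iY_{i,l_i}$ would have this combination as its mean, and variance $O(\theta^2)$. So every array admits a sequence $(l_i)$ with
$$\operatorname{dist}\Big(\frac1M\sum_iY_{i,l_i},\,F\Big)\ge2\varepsilon-O(\theta).$$

Sum over the $Q^M$ sequences, each of which player 2 selects with probability $Q^{-M}$. The last inequality then holds in the actual trial with probability at least $(\beta/2Q)^M$. The average in it differs from $\bar x_{n_k}$ by $O(\theta)$. For $\theta$ small enough we conclude that, after every past,
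$$\mathbf P\big(\operatorname{dist}(\bar x_{n_k},F)\ge\varepsilon\big)\ge\exp\big(-C(1+s/K)\big).\tag{9}$$

**Step 5: Conclusion.** For Theorem 2(b), take $s(K)=\lfloor a'K\log K\rfloor$. If $a'>0$ is small, the right side of (9) is at least $K^{-1/2}$ for large $K$. Now apply Lemma 3.

For Theorem 1, suppose that an automaton uses at most $f(n)$ states, and that $f(n)\le a\log n$ for some $a$ and infinitely many $n$. For such an $n$, let $K$ be the largest index with $n_K\le n$, and truncate at $s=\lceil a\log n\rceil$. Then $s/K$ stays bounded, and $\mathbf P(S_n>s)\to0$.

By (9), $\mathbf P(\operatorname{dist}(\bar x_{n_k},F)\ge\varepsilon)$ is bounded away from $0$ for infinitely many $k$. So the automaton does not approach $F$ in the mean. ∎

### 4.3 Rigid sets

It remains to prove Theorem 3(b). We show that an automaton which fails with probability at most $e^{-Cm}$ at some scale must behave like a system of $r$ counters of length $m$. Each counter value then contributes to the variation of $\operatorname{tr}R_\gamma$ at that scale.

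Rename the actions and change coordinates so that $\pi e_j=e_j$ for $j=1,\dots,r$. We regard $\mathbb N^r$ as a subset of $\mathbb N^J$. With $W$ from Lemma 1(iii), set
$$\theta=\frac1{50r^2},\qquad\eta=\frac{10^{-4}}r,\qquad\beta=(2r/\eta)^{1/\eta},\qquad\rho=\lceil100+5W\rceil.$$
Fix a positive integer $U$, which will be large. The constants above do not depend on it.

By Lemma 1(iii), homogeneity and compactness, there are $\delta>0$ and a finite set $\mathcal T\subset\mathbb R_+^J$ with the following properties. Every $w\in\mathcal T$ has $|w|\le5UW$. Whenever $b,b'\in\mathbb R_+^J$ satisfy $|b|,|b'|\le5U$ and $|\pi(b-b')|\ge\theta$, some $w\in\mathcal T$ satisfies
$$\big\|\big(G(b+w)-G(b)\big)-\big(G(b'+w)-G(b')\big)\big\|\ge2\delta.\tag{10}$$

**Step 1: The strategy.** In trial $k$ let
$$u=\rho^k,\qquad m=m_k=\Big\lceil\frac{\log(k+1)}{4\log\beta}\Big\rceil,\qquad n=mu.$$
A *$j$-run* plays action $j$ for $\ell$ stages, where $\ell$ is geometric on $\{0,1,\dots\}$ with mean $u$. The trial has three parts.

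1. *Opening.* Choose $h$ uniformly from $\{1,\dots,U\}$, and play action $1$ for $3hn$ stages.
2. *Runs.* With probability $1/2$ go to the test. Otherwise choose $j$ uniformly from $\{1,\dots,r\}$, play a $j$-run, and repeat this part. If the total length of the runs is about to exceed $n$, end the trial at once.
3. *Test.* Choose $w$ uniformly from $\mathcal T$, and play each $j\in J$ for $\lfloor nw_j\rfloor$ stages, in a fixed order.

The trial lasts at most $5U(1+W)n$ stages. Hence at most $Un$ stages precede it, and for large $k$ it ends by stage $\rho^{2k}$.

Let $b$ be the count vector of the entire play before the test, so that $|b|\le5Un$. An *alarm* occurs if the total payoff in the test differs from $G(b+nw)-G(b)$ by at least $\delta n$.

For large $k$, an alarm implies $\|t\bar x_t-G(c_t)\|\ge\delta n/3$, where $t$ is either the stage before the test or its last stage. By Lemma 1(i), there is $\varepsilon>0$, depending on $U$, such that an alarm makes the trial succeed.

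Fix an automaton with $s$ states. Define $R_\gamma$ from the chain that action $1$ induces on its states. Steps 2–5 prove the following.

**Claim.** *There is $a_0>0$, depending only on $r$, such that the following holds for all $k$ beyond a threshold that does not depend on the automaton. If after some past the probability of an alarm in trial $k$ is less than $k^{-1/2}$, then*
$$\operatorname{tr}R_{1/u}-\operatorname{tr}R_{1/(100u)}\ge a_0Um^r.\tag{11}$$

**Step 2: Sound states.** Fix such a past. Between runs, the situation is described by a triple $(h,v,c)$. Here $v$ is the state, and $c\in\mathbb N^r$, with $|c|\le n$, is the count vector of the runs so far. Let $\varphi(h,v,c)$ be the probability of an alarm from this situation. Call the triple *sound* if
$$\varphi(h,v,c)\le\frac{\beta^{(|c|-n)/u}}{6|\mathcal T|}.$$
Sound triples have three properties.

**(A)** *For every $h$, some triple $(h,v,0)$ is sound.*

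Indeed, some state reached by opening $h$ has $\varphi(h,v,0)\le Uk^{-1/2}$, whereas $\beta^{-m}\ge\beta^{-1}(k+1)^{-1/4}$.

**(B)** *Let $(h,v,c)$ be sound, and let an uninterrupted $j$-run from $v$ have length $\ell$ and end at $v'$. With probability at least $1-3\eta$, either $|c|+\ell>n$ or $(h,v',c+\ell e_j)$ is sound.*

Player 2 selects this run with probability $1/(2r)$. By Markov's inequality, the new value of $\varphi$ exceeds $2r/\eta$ times the old threshold with probability at most $\eta$. If $\ell\ge\eta u$, the threshold grows by a factor of at least $\beta^\eta=2r/\eta$. Finally, $\mathbf P(\ell<\eta u)\le2\eta$.

**(C)** *If $(h,v,c)$ and $(h',v,c')$ are sound, then $h=h'$ and $|c-c'|\le\theta n$.*

In either situation, each particular test raises an alarm with probability at most $1/3$. The payoff in the test has the same law in both situations, since that law depends only on $v$ and $w$. So some value of this payoff raises neither alarm. As this holds for every $w\in\mathcal T$, (10) gives
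$$|3(h-h')ne_1+c-c'|<\theta n.$$
Since $|c-c'|\le2n$, property (C) follows.

Call a state *sound* if it appears in a sound triple. By (C), a sound state $v$ has a well-defined opening $h(v)$. Let $D(v)\in\mathbb N^r$ be the coordinatewise maximum of the vectors $c$ in its sound triples. Each such $c$ satisfies
$$0\le D_j(v)-c_j\le\theta n\quad\text{for all }j.\tag{12}$$

**Step 3: The labels move like counters.** Let $(h,v,c)$ be sound, with $|c|\le n/2$. An outcome $(\ell,v')$ of a $j$-run from $v$ is *regular* if

- $\ell\le2u$,
- $(h,v',c+\ell e_j)$ is sound, and
- $D(v')\ge D(v)+\ell e_j$ coordinatewise.

Its *excess* is $|D(v')-D(v)-\ell e_j|$.

Apply (B) to $c$ and to $r$ vectors that attain the coordinates of $D(v)$. By (C), all of them have norm at most $n/2+\theta n\le n-2u$. So with probability at least $0.99$, the outcome is regular or $\ell>2u$.

For large $u$ we have $\mathbf P(\ell\le2u)\ge0.8$ and $\mathbf P(u\le\ell\le2u)\ge0.2$. Thus the outcome is regular with probability more than $1/2$, and for every $j$ there is a regular outcome with $\ell\ge u$.

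Let $N(v)$ be the set of sound states $v'$ with $h(v')=h(v)$ and $|D(v')-D(v)|\le4u$. Call $v$ *tight* if $R_{1/u}(v,N(v))\ge1/2$. If $v$ is not tight, some regular outcome of a $1$-run ends outside $N(v)$, and its excess is then greater than $2u$.

**Step 4: There are many tight states.** Fix $h$. An *offset* is a vector $o\in(5u\mathbb Z\cap[0,\theta n])^r$ with $o_r=0$. There are at least $(\theta m/5)^{r-1}$ offsets.

For each offset, build a path of $\lfloor m/4\rfloor$ regular outcomes, starting from a sound triple $(h,v,0)$.

- At a state that is not tight, take an outcome with excess greater than $2u$.
- At a tight state $v$, choose $j$ that minimizes $D_j(v)-o_j$, and take an outcome of a $j$-run with $\ell\ge u$.

A step of the second kind is *near* if the numbers $D_j(v)-o_j$, $j\le r$, are within $2u$ of one another. Otherwise it is *far*.

Along the path $|c|\le n/2$, so Step 3 always applies. The excesses telescope, and by (12) their sum is at most $r\theta mu$. In particular, at most $r\theta m/2$ steps start at states that are not tight.

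Consider the potential
$$\Phi(v)=\sum_{j\le r}\Big(\max_{j'}\big(D_{j'}(v)-o_{j'}\big)-\big(D_j(v)-o_j\big)\Big)\ge0.$$
It starts at no more than $2r\theta mu$. A step with excess $x$ increases it by at most

- $-u+rx$ if the step is far,
- $2ru+rx$ if the step is near,
- $2rx$ if the state is not tight.

Therefore the numbers of far and near steps satisfy
$$N_{\rm far}\le2rN_{\rm near}+(2r+2r^2)\theta m.$$
Adding the steps of the other two kinds,
$$\frac m5\le\Big\lfloor\frac m4\Big\rfloor\le(2r+1)N_{\rm near}+5r^2\theta m=(2r+1)N_{\rm near}+\frac m{10}.$$
Hence $N_{\rm near}\ge m/(30r)$.

Let $V_h$ be the set of states at which near steps start, over all offsets. Along one path, $|D|$ grows by at least $u$ per step. A near step for offset $o$ satisfies $|D_j-D_r-o_j|\le2u$ for all $j$, and distinct offsets differ by at least $5u$ in some coordinate.

So the labels $D(v)$ of all these near steps are at least $u$ apart in $\ell_1$. In particular the states are distinct, and
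$$|V_h|\ge\frac m{30r}\Big(\frac{\theta m}5\Big)^{r-1}.\tag{13}$$

**Step 5: Each tight state contributes to the trace.** Let $v\in V_h$. The measure $R_{1/(100u)}(v,\cdot)$ is the law of the state after a number of independent $1$-runs that is geometric on $\{1,2,\dots\}$ with mean $100$.

Start these runs from a sound triple $(h,v,c)$ with $c_1=D_1(v)$. By (C), $|c|\le3n/4$. Consider three events.

- The total length of the runs is at most $4u$. This has probability at most $0.05$.
- The total length exceeds $n/4$. This has probability at most $400/m$.
- The conclusion of (B) fails at some run that starts from a sound triple. This has probability at most $300\eta\le0.03$.

Outside these events the final state $v'$ is sound, and $D_1(v')>D_1(v)+4u$, so that $v'\notin N(v)$. Thus $R_{1/(100u)}(v,N(v))\le1/4$ for large $k$. Since $v$ is tight, Lemma 2(i) gives
$$\sum_{v'\in N(v)}\Big(R_{1/u}(v',v')-R_{1/(100u)}(v',v')\Big)\ge\frac14,$$
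and every term of this form is non-negative.

Each sound state has a single opening, and the labels in each $V_h$ are $u$-separated. A volume comparison therefore shows that a state belongs to $N(v)$ for at most $9^r$ states $v\in\bigcup_hV_h$. Summing over $v$ and using (13) proves (11).

**Step 6: Adding up the scales.** By Lemma 2(i), $\operatorname{tr}R_\gamma$ is monotone in $\gamma$ and lies in $[0,s]$. The intervals $[\rho^{-k}/100,\rho^{-k}]$ do not overlap. So the left sides of (11), summed over $k$, total at most $s$.

For large $K$ and $k>K/2$ we have $m_k\ge\log K/(5\log\beta)$. Put
$$a_1=\frac{a_0}{4(5\log\beta)^r},\qquad s(K)=\lfloor a_1UK(\log K)^r\rfloor.$$
For an automaton with $s(K)$ states, (11) can hold for at most $K/4$ indices $k\in(K/2,K]$. By the Claim, each of the remaining trials in this range succeeds with probability at least $K^{-1/2}$ after every past.

Apply Lemma 3 with $C=\rho^2$. Against every automaton, almost surely, either $\limsup_n\operatorname{dist}(\bar x_n,F)\ge\varepsilon$ or
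$$\liminf_n\frac{S_n}{\log n\,(\log\log n)^r}\ge\frac{a_1U}{2\log\rho}.$$
Neither $a_1$ nor $\rho$ depends on $U$, so the right side exceeds any given $a$ once $U$ is large. ∎
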